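\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\1}{\mathbf{1}}

\begin{document}

\title{Restless bandits with imperfect binary feedback:\\
a short proof of threshold-indexability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the discounted restless bandit whose projects are positively
correlated two-state Markov chains, observed through one-sided ACK/NACK
feedback. Ni\~no-Mora analyzed this model through a verification theorem, by
which three partial conservation law (PCL) conditions imply
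threshold-indexability and identify the Whittle index with the marginal
productivity (MP) index. He verified the conditions for thresholds outside an
intermediate interval, and conjectured that they hold everywhere. We give one
short, elementary proof of the verification theorem for this model and of the
partial verification. The proof assumes none of the three conditions, so it
establishes threshold-indexability for all parameter values. Its main step is
to interchange two consecutive actions in the Bellman equation. We also show
that the first PCL condition can fail. The conjecture is therefore false as
stated, although the indexability it was meant to deliver is true.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

A radio channel alternates at random between a good and a bad state. An attempt
to use it may be acknowledged (ACK), which earns a reward and reveals that the
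state was good. A missing acknowledgment (NACK) leaves the state in doubt.
Choosing which of many such channels, or \emph{projects}, to use is a restless
bandit problem. The standard heuristic ranks the projects by their Whittle
index \cite{Whittle}, and one must first prove that this index exists.

Ni\~no-Mora \cite{NM} approaches the question through partial conservation
laws. His main result has two parts. The first is a verification theorem
\cite[Theorem~3.2]{NM}, specialized from \cite{NM20}: under conditions
(PCLI1)--(PCLI3), a project is threshold-indexable and its Whittle index is the
MP index. The second verifies these conditions, and evaluates the MP index, for
thresholds outside an interval $(x^1,x^0)$
\cite[Lemma~4.17, Propositions~4.19--4.20, Corollary~4.23]{NM}. The conditions
on that interval are the subject of \cite[Conjecture~6.1]{NM}.

\subsection{Related work on verification theorems, imperfect feedback, and search}

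\subsubsection{PCL verification theorems}
The real-state verification theorem is proved in \cite{NM20}, with shorter
treatments in \cite{DS,NM26}. These apply to broad classes of projects and use
Lebesgue--Stieltjes calculus in the threshold variable. They leave the three
conditions to be checked for each model. Dance and Silander \cite{DS} did this
for Kalman-filter bandits by means of mechanical words, and \cite{NM} proposes
the same route for the present model.

\subsubsection{Closest work under imperfect binary feedback}
With perfect sensing, indexability is due to Liu and Zhao \cite{LZ}. With
sensing errors, Meshram, Manjunath and Gopalan \cite{MMG} and Liu, Weber and
Zhang \cite{LWZ} argue from the Bellman equation, as we do. They obtain
threshold optimality and indexability under restrictions on the discount factor
or the correlation.

\subsubsection{Search for a moving target}
Until its first ACK, a project is a discounted relative of the search for a
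target moving between two sites. Ross \cite{Ross} conjectured that a threshold
policy is optimal for that problem. After partial results by MacPhee and Jordan
\cite{MJ}, Li \cite{Li} proved the conjecture with tools from total positivity
and combinatorics on words. We use none of these results, but comparing the two
orders of a pair of actions is a classical device in search and scheduling.

\subsection{Goals, approach, and contributions}

Our aim is a simpler proof of the main result of \cite{NM}. The metrics of a
threshold policy are discontinuous and laborious to compute, whereas the
optimal value function is continuous and convex. We therefore work with the
latter, and read the properties of the MP index off the optimality equation.
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item We prove both parts of the result from the basic facts of discounted
dynamic programming. The proof needs no formulas for iterates or crossing
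times, no change of variables to obtain contractions, no classification of
itineraries, and no result of \cite{NM,NM20,DS}.
\item The same proof removes the hypotheses of the verification theorem for
this model, and gives (PCLI2) and (PCLI3) on the whole threshold range.
\item Separately, we show that (PCLI1) can fail. The verification theorem thus
cannot yield indexability for all parameters.
\end{enumerate}
The argument is specific to the model of \cite{NM}. It does not replace the
general theorem of \cite{NM20} for other projects.

\subsection{Organization of the paper}

Section~\ref{s:model} describes the model and Section~\ref{s:index} states the
theorem. Section~\ref{s:proof} derives it from four short statements, which are
proved in Appendix~\ref{a:proofs}. Section~\ref{s:fail} and
Appendix~\ref{a:fail} contain the counterexample, on which the theorem does not
depend. Section~\ref{s:concl} concludes.

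\section{Binary-feedback restless bandit model}
\label{s:model}

Indexability concerns one project at a time. Its latent state is a Markov chain
on $\{0,1\}$ (bad, good), with transition probabilities $p_{ij}>0$ and
$\rho\triangleq p_{11}-p_{01}>0$. If the project is active ($a=1$) and good, it
returns an ACK with probability $\kappa\in(0,1)$, and an ACK pays $r>0$. No ACK
occurs if the project is bad or passive ($a=0$). The discount factor is
$\beta\in(0,1)$.

The controller tracks the belief $X(t)\in\X\triangleq[0,1]$ that the state is
good. Put
\[
\psi(x)\triangleq\frac{(1-\kappa)x}{1-\kappa x},\qquad
\phi^0(x)\triangleq p_{01}+\rho x,\qquad
\phi^1(x)\triangleq\phi^0(\psi(x)).
\]
The passive action moves the belief from $x$ to $\phi^0(x)$. The active action
earns $r\kappa x$ on average, and moves the belief to $p_{11}$ with probability
$\kappa x$ and to $\phi^1(x)$ otherwise. The transition operators are thus
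\[
P_0h(x)\triangleq h(\phi^0(x)),\qquad
P_1h(x)\triangleq\kappa x\,h(p_{11})+(1-\kappa x)\,h(\phi^1(x)).
\]
Each $\phi^a$ has a unique fixed point $x^a\in\X$; see Section~\ref{s:maps}.
Below, ``increasing'' means strictly increasing, and
$s^{\pm}\triangleq\max\{\pm s,0\}$.

\section{Restless bandit indexation}
\label{s:index}

\subsection{Indexability and the Whittle index}

For a policy $\pi$ with actions $A(t)$, the reward and work metrics are
\[
F(x,\pi)\triangleq\Ex_x^\pi\sum_{t\ge0}\beta^t r\kappa X(t)A(t),\qquad
G(x,\pi)\triangleq\Ex_x^\pi\sum_{t\ge0}\beta^tA(t).
\]
Given a charge $\lambda\in\R$, let
$V(x)\triangleq\sup_\pi\{F(x,\pi)-\lambda G(x,\pi)\}$ and
$\ell(x)\triangleq r\kappa x-\lambda$. We use the following standard facts
\cite[Chapter~6]{Put}. The function $V$ is the unique bounded solution of
\begin{equation}\label{e:bell}
V=\max\{Q_0,Q_1\},\qquad Q_0\triangleq\beta P_0V,\qquad
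Q_1\triangleq\ell+\beta P_1V.
\end{equation}
Value iteration converges uniformly to $V$. A stationary policy is optimal from
every initial belief if and only if it always selects a maximizing action in
\eqref{e:bell}.

Write $\Delta\triangleq Q_1-Q_0$, or $\Delta(x;\lambda)$ when the charge
varies. The project is \emph{indexable}, with \emph{Whittle index}
$\lambda^*:\X\to\R$, if $\Delta(x;\lambda)$ always has the same sign
($+$, $0$ or $-$) as $\lambda^*(x)-\lambda$. The \emph{$z$-threshold policy} is
active exactly at beliefs $x>z$. An indexable project is
\emph{threshold-indexable} if each $\lambda$ admits an optimal threshold
$z^*(\lambda)$.

\subsection{The PCL conditions and the main theorem}

Let $F(x,z)$ and $G(x,z)$ be the metrics of the $z$-threshold policy. Let
$\langle a,z\rangle$ be that policy with its first action replaced by $a$. The
marginal metrics and the \emph{MP index} are
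\begin{gather*}
f(x,z)\triangleq F(x,\langle1,z\rangle)-F(x,\langle0,z\rangle),\qquad
g(x,z)\triangleq G(x,\langle1,z\rangle)-G(x,\langle0,z\rangle),\\
m(x)\triangleq f(x,x)/g(x,x).
\end{gather*}
The conditions used in \cite{NM} are:
\begin{enumerate}[label=(PCLI\arabic*),leftmargin=*]
\item $g(x,z)>0$ for all $x\in\X$ and $z\in\R$;
\item $m$ is continuous and nondecreasing on $\X$;
\item $F(x,z_2)-F(x,z_1)=\int_{(z_1,z_2]}m(z)\,G(x,dz)$ for all $x\in\X$ and
real $z_1<z_2$.
\end{enumerate}
In (PCLI3), $m$ is extended by $m(0)$ to the left of $\X$ and by $m(1)$ to the
right. We call $z^*(\cdot)$ a \emph{generalized inverse} of $m$ if, for
$x\in\X$, we have $m(x)\le\lambda$ when $x\le z^*(\lambda)$, and
$m(x)\ge\lambda$ when $x>z^*(\lambda)$.\footnote{For $\lambda$ in the range of
$m$, with thresholds clipped to $\X$, this is the condition
$\inf\{x:m(x)\ge\lambda\}\le z^*(\lambda)\le\sup\{x:m(x)\le\lambda\}$ of
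\cite{NM}. Outside that range those two inequalities have no solution, and our
wording selects the always-active or always-passive policy, as in \cite{NM26}.}

\begin{theorem}[Threshold-indexability]\label{t:main}
The following hold for all parameter values in Section~\ref{s:model}.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item We have $g(x,x)>0$ on $\X$. The project is threshold-indexable with
Whittle index $m$, and the optimal threshold maps are the generalized inverses
of $m$.
\item Conditions \textup{(PCLI2)} and \textup{(PCLI3)} hold, and $m$ is
increasing on $\X$.
\item If $z\notin(x^1,x^0)$, then $g(x,z)\ge1-\beta$ for all $x\in\X$.
\item Let $u_0\triangleq p_{11}$, $u_{t+1}\triangleq\phi^1(u_t)$ and
$\Gamma_t\triangleq\prod_{j<t}(1-\kappa u_j)$. Then $m(x)=r\kappa x$ on
$[0,x^1]\cup[p_{11},1]$, and
\begin{equation}\label{e:formula}
m(x)=\frac{r\kappa x}{1-\beta\kappa\sum_{t\ge0}\beta^t\Gamma_t\,(u_t-x)^+},
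\qquad x\in[x^0,1].
\end{equation}
\end{enumerate}
\end{theorem}

Part (a) is \cite[Theorem~3.2]{NM} with its hypotheses removed. Parts (b)--(d)
contain the partial verification and the index formulas of \cite{NM}. The sum
in \eqref{e:formula} has finitely many nonzero terms, since
$u_t\downarrow x^1<x^0$.

\section{Establishing threshold-indexability via an interchange of actions}
\label{s:proof}

\subsection{Belief-update maps and the value function}
\label{s:maps}

Both maps $\phi^a$ are increasing with values in $[p_{01},p_{11}]$, and
$\phi^1<\phi^0$ on $(0,1)$. The function $\phi^a(x)-x$ is convex, positive at
$0$ and negative at $1$. It therefore has a single zero $x^a$, and has the sign
of $x^a-x$. It follows that
\[
p_{01}<x^1<x^0=\frac{p_{01}}{p_{01}+p_{10}}<p_{11}.
\]
As noted in \cite{NM}, the mean of the next belief does not depend on the
action:
\begin{equation}\label{e:mean}
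\kappa x\,p_{11}+(1-\kappa x)\,\phi^1(x)=\phi^0(x).
\end{equation}
Hence $P_1h=P_0h$ for affine $h$, and $P_1h\ge P_0h$ for convex $h$.

Both operators preserve monotonicity. This is clear for $P_0$, and for $P_1$ it
follows from
\[
P_1h(y)-P_1h(x)=\kappa(y-x)\bigl[h(p_{11})-h(\phi^1(x))\bigr]
+(1-\kappa y)\bigl[h(\phi^1(y))-h(\phi^1(x))\bigr].
\]
Both also preserve the class of continuous convex functions, as is usual for
belief models \cite{SS}. Indeed, such a function is a supremum of affine
functions, and $(1-\kappa x)h(\phi^1(x))$ is affine when $h$ is. Value
iteration from $0$ now shows that $V$ is nonnegative, nondecreasing, continuous
and convex. In particular,
\begin{equation}\label{e:jensen}
\Delta\ge\ell.
\end{equation}
In terms of the total value $W\triangleq r+\beta V(p_{11})$ of an ACK,
\begin{equation}\label{e:Q1}
Q_1(x)=\kappa Wx-\lambda+\beta(1-\kappa x)V(\phi^1(x)).
\end{equation}

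\subsection{Interchanging two consecutive actions}

A NACK followed by a latent transition leads from $x$ to $\phi^1(x)$. In the
opposite order it leads to $\psi(\phi^0(x))$. We compare the two orders through
\[
C_U(x)\triangleq(1-\kappa x)\,U(\phi^1(x))
-(1-\kappa\phi^0(x))\,U(\psi(\phi^0(x))).
\]

\begin{lemma}[Interchange]\label{l:swap}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $\phi^1(\phi^0(x))\le\phi^0(\phi^1(x))$ for all $x\in\X$.
\item If $U$ is continuous and convex on $[0,x^0]$, then
$C_U(x)+\kappa(1-\rho)U(x^0)\,x$ is nondecreasing on $[0,x^0]$.
\end{enumerate}
\end{lemma}

See Appendix~\ref{a:swap} for the proof. Part (b) implies that, below $x^0$,
the advantage of ``active, then passive'' over ``passive, then active''
increases with the belief. This is the key to the next result.

\begin{proposition}[Single crossing]\label{p:cross}
Fix $\lambda$, and suppose that $y$ is the smallest belief with
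$\Delta(y)\ge0$. Then $\Delta>0$ on $(y,1]$. If $y\le x^1$, then also
$\ell(y)\ge0$.
\end{proposition}

This too is proved in Appendix~\ref{a:swap}.

\subsection{Signs of the marginal metrics}

To pass from single crossing to indexability, we only need to exclude the case
$f(z,z)=g(z,z)=0$. Two lemmas do this.

\begin{lemma}[Outer regimes]\label{l:outer}
If $z\notin(x^1,x^0)$, then $g(x,z)\ge1-\beta$ for all $x\in\X$. If $z<p_{01}$
or $z\ge p_{11}$, then $g(x,z)=1$.
\end{lemma}

\begin{lemma}[Intermediate regime]\label{l:inner}
If $x^1<z<x^0$, then $f(z,z)>0$.
\end{lemma}

Their proofs are in Appendix~\ref{a:signs}.

\subsection{Identification of the Whittle index}
\label{s:ident}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Part (c) is in Lemma~\ref{l:outer}.

\emph{(a)} Fix $z\in\X$. The function $\Delta(z;\cdot)$ is continuous, because
$V$ is $(1-\beta)^{-1}$-Lipschitz in $\lambda$. It is positive for
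$\lambda<r\kappa z$, by \eqref{e:jensen}. It is negative for $\lambda>r\kappa$,
where $V=0$. So it has a zero.

Let $\lambda\ge r\kappa z$ be any zero. By Proposition~\ref{p:cross},
$\Delta(\cdot\,;\lambda)$ is negative to the left of $z$ and positive to the
right. The $z$-threshold policy is therefore optimal, so
$V=F(\cdot,z)-\lambda G(\cdot,z)$ and
\[
0=\Delta(z;\lambda)=f(z,z)-\lambda g(z,z).
\]
If $x^1<z<x^0$, this identity and Lemma~\ref{l:inner} give $g(z,z)>0$.
Otherwise Lemma~\ref{l:outer} does. Hence $m(z)$ is the only zero, and
\begin{equation}\label{e:sign}
\operatorname{sgn}\Delta(z;\lambda)=\operatorname{sgn}(m(z)-\lambda),
\qquad z\in\X,\ \lambda\in\R.
\end{equation}
Thus $m$ is the Whittle index. By \eqref{e:sign}, a threshold map is optimal
exactly when it is a generalized inverse of $m$. An optimal threshold exists
for each $\lambda$ by Proposition~\ref{p:cross} and the continuity of $\Delta$.

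\emph{(b)} For $z<z'$ in $\X$ we saw that $\Delta(z';m(z))>0$, so $m(z')>m(z)$.
By \eqref{e:sign} and the continuity of $\Delta(\cdot\,;\lambda)$, the sets
$\{m>\lambda\}$ and $\{m<\lambda\}$ are open in $\X$. So $m$ is continuous.

For (PCLI3) we use the two-sided comparison familiar from mechanism design
\cite{My}. For every real $z$, the $z$-threshold policy is optimal at charge
$m(z)$. Hence, for $z<z'$,
\begin{equation}\label{e:sandwich}
m(z)\bigl[G(x,z)-G(x,z')\bigr]\le F(x,z)-F(x,z')
\le m(z')\bigl[G(x,z)-G(x,z')\bigr].
\end{equation}
It follows that $G(x,\cdot)$ is nonincreasing on $\X$. It equals $1/(1-\beta)$
for $z<0$ and $0$ for $z\ge1$, so it is nonincreasing on $\R$. Only finitely
many beliefs can be reached from $x$ in $n$ steps, so $G(x,\cdot)$ is a uniform
limit of right-continuous step functions, and is right-continuous. Now sum
\eqref{e:sandwich} over a partition of $[z_1,z_2]$. As the mesh tends to zero,
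both outer sums converge to $-\int_{(z_1,z_2]}m(z)\,G(x,dz)$, because $m$ is
uniformly continuous. This proves (PCLI3).

\emph{(d)} Let $\lambda=m(z)$, so that $z$ is the smallest belief with
$\Delta\ge0$. If $z\le x^1$, then Proposition~\ref{p:cross} and
\eqref{e:jensen} give $0\le\ell(z)\le\Delta(z)=0$. Thus $\lambda=r\kappa z$.

If $z\ge x^0$, both maps $\phi^a$ send $[0,z]$ into itself, and $V=0$ there. By
\eqref{e:Q1}, $\Delta(z)=0$ reads $\lambda=\kappa Wz$, and then
\[
V(u)=\kappa W(u-z)^++\beta(1-\kappa u)V(\phi^1(u)),\qquad u\in\X.
\]
Iteration gives $V(p_{11})=\kappa W\sum_t\beta^t\Gamma_t(u_t-z)^+$. Solving
$W=r+\beta V(p_{11})$ for $W$ yields \eqref{e:formula}. The sum vanishes when
$z\ge p_{11}$.
\end{proof}

\begin{remark}[The conditional statement]
To obtain \cite[Theorem~3.2]{NM} as stated there, one can omit
Lemmas~\ref{l:outer} and~\ref{l:inner}, since \textup{(PCLI1)} supplies
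$g(z,z)>0$. Conditions \textup{(PCLI2)} and \textup{(PCLI3)} are never used.
\end{remark}

\section{Failure of (PCLI1) in the intermediate regime}
\label{s:fail}

Conjecture~6.1 of \cite{NM} asserts that (PCLI1)--(PCLI3) always hold.
Theorem~\ref{t:main} proves all of this except the positivity of $g(x,z)$ for
$x^1<z<x^0$ and $x\ne z$. That remaining assertion is false.

\begin{proposition}[Negative marginal work]\label{p:fail}
Let $\rho=\kappa=1/2$. For every sufficiently small $p_{01}>0$ there are
$x,z\in(x^1,x^0)$ such that $g(x,z)<0$ for all $\beta$ sufficiently close to
$1$.
\end{proposition}

Appendix~\ref{a:fail} gives the proof. In the example, activating at time $0$
merely brings one activation forward, to a moment of lower belief. This makes
an ACK less likely, and each ACK triggers a long run of activations. The
example concerns $p_{01}$ near $0$ and $\beta$ near $1$, a limit that the
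numerical grids of \cite{NM} do not approach.

\section{Conclusions}
\label{s:concl}

Convexity and one interchange of actions show that threshold policies are
optimal in the one-sided feedback model. A sign check at the threshold then
identifies the Whittle index. Consequently, the MP index policy evaluated in
\cite{NM} is Whittle's policy for every admissible parameter choice. Conditions
(PCLI2) and (PCLI3) follow from optimality, while (PCLI1) is stronger than
indexability requires. We have not treated negative correlation or the
average-reward criterion.

\appendix

\section{Supplementary proofs for Section~\ref{s:proof}}
\label{a:proofs}

\subsection{Proof details for the interchange argument}
\label{a:swap}

\begin{proof}[Proof of Lemma~\ref{l:swap}]
For $c,x\in\X$ put
\begin{align*}
b_c(x)&\triangleq(1-\kappa\phi^0(x))\bigl(c-\psi(\phi^0(x))\bigr)
=c-(1-\kappa+\kappa c)\,\phi^0(x),\\
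e_c(x)&\triangleq\kappa\bigl[(1-c)\,p_{01}(1-x)+c\,p_{10}\,x\bigr]\ge0.
\end{align*}
By \eqref{e:mean},
\begin{equation}\label{e:be}
(1-\kappa x)\bigl(c-\phi^1(x)\bigr)=c-\phi^0(x)+\kappa x(p_{11}-c)
=b_c(x)-e_c(x).
\end{equation}

\emph{(a)} Take $c=\phi^1(x)$ in \eqref{e:be}. Then $b_c(x)\ge0$, that is,
$\psi(\phi^0(x))\le\phi^1(x)$. Apply $\phi^0$ to both sides.

\emph{(b)} The expression is linear in $U$, and for $x\le x^0$ it involves only
values of $U$ on $[0,x^0]$. By uniform approximation we may take $U$ to be
piecewise linear:
\[
U(u)=U(x^0)+s\,(x^0-u)+\sum_i s_i\,(c_i-u)^+,\qquad
s\in\R,\quad s_i\ge0,\quad 0<c_i<x^0.
\]
The constant term contributes $\kappa U(x^0)(\phi^0(x)-x)$ to $C_U(x)$, with
slope $-\kappa(1-\rho)U(x^0)$. Next, $e_c$ is affine with slope
$\kappa(1-\rho)(c-x^0)$. The second term therefore contributes the constant
$-s\,e_{x^0}$. Finally, $(c-u)^+$ contributes
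\[
(b_c-e_c)^+-b_c^+=-\min\{b_c^+,e_c\}.
\]
For $c<x^0$ this is nondecreasing in $x$, since $b_c$ and $e_c$ both decrease.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:cross}]
\emph{Case 1: $y\ge x^0$.} Here we use only that $\Delta(y)\ge0$. For $x>y$,
\[
\delta\triangleq V(x)-V(y)\ge Q_1(x)-Q_1(y)\ge r\kappa(x-y)>0.
\]
We have $\phi^0(y)\le y$, $\phi^0(x)\le x$ and
$\phi^0(x)-\phi^0(y)=\rho(x-y)$. Convexity of $V$ therefore gives
$Q_0(x)-Q_0(y)\le\beta\rho\delta<\delta$. Hence
$V(x)-Q_0(x)>V(y)-Q_0(y)\ge0$, which means $\Delta(x)>0$.

\smallskip
\emph{Case 2: $x^1<y<x^0$.} Let $U\triangleq V\circ\phi^0$. Substitute
$V=\beta U+\Delta^+$ into \eqref{e:Q1}, substitute $V=Q_1+\Delta^-$ into
$Q_0(x)=\beta V(\phi^0(x))$, and subtract. This gives
\begin{equation}\label{e:two}
\Delta(x)=E(x)+\beta(1-\kappa x)\,\Delta^+(\phi^1(x))
-\beta\,\Delta^-(\phi^0(x)),
\end{equation}
where
\[
E(x)\triangleq\kappa W\bigl(x-\beta\phi^0(x)\bigr)-(1-\beta)\lambda
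+\beta^2C_U(x).
\]
By Lemma~\ref{l:swap}(b), the difference quotients of $E$ on $[0,x^0]$ are at
least
\[
\kappa\bigl[(1-\beta\rho)W-\beta^2(1-\rho)V(x^0)\bigr].
\]
This is positive, since $1-\beta\rho>\beta(1-\rho)$ and
$W>\beta V(x^0)\ge0$. So $E$ is increasing there.

As $\phi^1(y)<y$, minimality of $y$ gives $\Delta^+(\phi^1(y))=0$. Then
\eqref{e:two} gives $E(y)\ge0$, so $E>0$ on $(y,x^0]$. The map $\phi^0$ sends
$[y,x^0]$ into itself, and on that interval \eqref{e:two} yields
$\max\Delta^-\le\beta\max\Delta^-$. Thus $\Delta^-$ vanishes there, and
$\Delta\ge E>0$ on $(y,x^0]$. Case~1, applied at $x^0$, covers $(x^0,1]$.

\smallskip
\emph{Case 3: $y\le x^1$.} The function
$V^{\rm act}\triangleq\sum_{t\ge0}\beta^tP_0^t\ell$ is affine, so
$V^{\rm act}=\ell+\beta P_aV^{\rm act}$ for both $a$. Hence
$Y\triangleq V-V^{\rm act}$ solves
\[
Y=\max\{-\ell+\beta P_0Y,\ \beta P_1Y\},
\]
and value iteration shows that $Y$ is nonnegative and nonincreasing. The active
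action is optimal at $y$, and its successors $\phi^1(y)$ and $p_{11}$ are both
at least $y$. So $Y(y)=\beta P_1Y(y)\le\beta Y(y)$, and $Y(y)=0$. Since
$Y\ge-\ell$, we get $\ell(y)\ge0$. By \eqref{e:jensen}, $\Delta\ge\ell>0$ on
$(y,1]$.
\end{proof}

\subsection{Proof details for the marginal metrics}
\label{a:signs}

\begin{proof}[Proof of Lemma~\ref{l:outer}]
Write $G=G(\cdot,z)$ and $g=g(\cdot,z)=1+\beta P_1G-\beta P_0G$. For $z\ge x^0$
we use monotonicity of $G$, as does \cite{NM}. The case $z\le x^1$ is its
mirror image.

Let $z\ge x^0$. From $[0,z]$ the policy is passive forever, so
$G=\1_{\{x>z\}}(1+\beta P_1G)$. Iterating this equation from $0$ shows that $G$
is nondecreasing. For $x\le z$ we have $g(x)=1+\beta P_1G(x)\ge1$. For $x>z$ we
have $\phi^0(x)\le x$, so
\[
g(x)=G(x)-\beta P_0G(x)\ge(1-\beta)G(x)\ge1-\beta.
\]

Let $z\le x^1$, and put $\bar G\triangleq(1-\beta)^{-1}-G$. All successors of a
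belief above $z$ are above $z$, so
$\bar G=\1_{\{x\le z\}}(1+\beta P_0\bar G)$. Iteration shows that $\bar G$ is
nonincreasing. For $x>z$ we have $g(x)=1$. For $x\le z$ we have
$x\le\phi^1(x)\le p_{11}$, so
\[
g(x)=\bar G(x)-\beta P_1\bar G(x)\ge(1-\beta)\bar G(x)\ge1-\beta.
\]

If $z<p_{01}$ or $z\ge p_{11}$, then $G$ is constant on $[p_{01},p_{11}]$, and
so $g=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:inner}]
Put $W_z\triangleq r+\beta F(p_{11},z)>0$. No reward arrives before the first
ACK, which is worth $W_z$, so $F(\cdot,z)\le W_z$. On $[0,x^0]$ define
\[
H(x)\triangleq\frac{W_z-F(x,z)}{1-x},\qquad
H_a(x)\triangleq\frac{W_z-F(x,\langle a,z\rangle)}{1-x},\qquad
o_a(x)\triangleq\frac{(1-a\kappa)x}{1-x}.
\]
Then $H$ is bounded and nonnegative, with $H=H_0$ for $x\le z$ and $H=H_1$ for
$x>z$. The identities
\begin{align*}
F(x,\langle a,z\rangle)&=a\kappa xW_z+\beta(1-a\kappa x)F(\phi^a(x),z),\\
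(1-a\kappa x)(1-\phi^a(x))&=p_{00}(1-x)+p_{10}(1-a\kappa)x
\end{align*}
give
\begin{equation}\label{e:H}
H_a(x)=(1-\beta)W_z\bigl(1+o_a(x)\bigr)
+\beta\bigl(p_{00}+p_{10}\,o_a(x)\bigr)H(\phi^a(x)).
\end{equation}
Here $o_a$ is increasing, and $p_{00}+p_{10}o_a\le1$ on $[0,x^0]$. Hence
\begin{equation}\label{e:drop}
H_a(x)-H_a(y)\le\beta\bigl(H(\phi^a(x))-H(\phi^a(y))\bigr)^+,
\qquad 0\le x\le y\le x^0.
\end{equation}

Suppose that $f(z,z)\le0$, that is, $H_0(z)\le H_1(z)$. Call $(H(x)-H(y))^+$
the \emph{drop} of the interval $[x,y)$. Let $D_k$ be the supremum of the total
drop of at most $k$ disjoint such intervals in
$I\triangleq[\phi^1(z),\phi^0(z))$. We claim that $D_k\le\beta D_{k+1}$.

Given such a family, at most one member $[x,y)$ contains $z$. Split it at $z$,
noting that
\[
H(x)-H(y)\le\bigl[H_0(x)-H_0(z)\bigr]+\bigl[H_1(z)-H_1(y)\bigr].
\]
Apply $\phi^0$ to the intervals on the left of $z$, and $\phi^1$ to those on
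the right. By \eqref{e:drop}, the original total drop is at most $\beta$ times
that of the images. The two groups of images lie in
$[\phi^0(\phi^1(z)),\phi^0(z))$ and $[\phi^1(z),\phi^1(\phi^0(z)))$
respectively. These are disjoint subsets of $I$, by Lemma~\ref{l:swap}(a). So
the images form a family of at most $k+1$ disjoint intervals in $I$, which
proves the claim.

It follows that $D_1\le\beta^kD_{k+1}\le\beta^k(k+1)\sup H\to0$. In particular
$H(\phi^1(z))\le H(\phi^0(z))$. Since $o_1(z)<o_0(z)$, \eqref{e:H} gives
$H_1(z)<H_0(z)$, a contradiction.
\end{proof}

\section{The counterexample to (PCLI1)}
\label{a:fail}

\begin{proof}[Proof of Proposition~\ref{p:fail}]
Write $p=p_{01}$. Then $\phi^0(u)=p+u/2$, $\phi^1(u)=p+u/(4-2u)$ and $x^0=2p$.
The map $\phi^1\circ\phi^0$ raises $x^1$ and lowers $x^0$, so it has a fixed
point $x\in(x^1,x^0)$. Put $y\triangleq\phi^0(x)$ and
$z\triangleq\phi^0(\phi^1(x))$. Using Lemma~\ref{l:swap}(a), we have
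$\phi^1(x)<x\le z<y<x^0$. As $p\to0$,
\[
x\sim\tfrac{10}{7}p,\qquad y\sim\tfrac{12}{7}p,\qquad
z\sim\tfrac{47}{28}p,\qquad \phi^1(\phi^0(z))\sim\tfrac{327}{224}p.
\]
Take $p$ small enough that $\phi^1(\phi^0(z))\le z$.

\smallskip
\emph{Actions before the first ACK.} Let $J\triangleq(z,\phi^0(z)]$, which
contains $y$. If $u>z$ and $\phi^1(u)\le z$, then $\phi^0(\phi^1(u))\in J$,
because $u>x$. This applies to every $u\in J$. Until the first ACK, the actions
are therefore
\[
\begin{array}{ll}
0\,(10)^\infty&\text{from $x$ under $\langle0,z\rangle$},\\
100\,(10)^\infty&\text{from $x$ under $\langle1,z\rangle$},\\
1^n0\,(10)^\infty&\text{from $p_{11}$ under the $z$-threshold policy}.
\end{array}
\]
Here $n\to\infty$ as $p\to0$, since $\phi^1(u)\ge u/4$. In these three cases,
let $N_0,N_1,N$ count the activations and let $T_0,T_1,T$ count the periods, up
to and including the first ACK. Then
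\[
T_0=2N_0,\qquad T_1=2N_1-\1_{\{N_1=1\}},\qquad T=2N-\min\{N,n\}.
\]
Each activation succeeds with probability at least $p/2$. So all these
variables have finite means, and $\Ex T\le4/p$.

\smallskip
\emph{The limit $\beta\uparrow1$.} Every ACK restarts the belief at $p_{11}$.
Hence $(1-\beta)G(p_{11},z)\to\gamma\triangleq\Ex N/\Ex T$, and
\[
G(x,\langle a,z\rangle)=\Ex\sum_{t<T_a}\beta^tA(t)
+\Ex[\beta^{T_a}]\,G(p_{11},z).
\]
With $\delta\triangleq\Ex N_1-\Ex N_0$, it follows that
\begin{equation}\label{e:limit}
\lim_{\beta\uparrow1}g(x,z)=\delta-\gamma\,(\Ex T_1-\Ex T_0)
=\gamma\kappa x-(2\gamma-1)\,\delta.
\end{equation}

\smallskip
\emph{The limit $p\to0$.} Let $\nu(u)$ be the mean number of activations up to
the first ACK, starting from belief $u$ under the fixed action sequence
$(10)^\infty$. Conditioning on the initial latent state shows that $\nu$ is
affine. With $R\triangleq\phi^0\circ\phi^1$ we have
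\[
\nu(u)=1+(1-\kappa u)\,\nu(R(u)),\qquad R(y)=y,\qquad R'(y)\to\tfrac18.
\]
Evaluating and differentiating at $y$ gives $\nu(y)=1/(\kappa y)$ and
$y\nu'\to-8/7$. Since $\phi^0(z)-y\sim p/8$,
\[
\delta=1+(1-\kappa x)\,\nu(\phi^0(z))-\nu(y)
=1-\frac xy+(1-\kappa x)\bigl(\phi^0(z)-y\bigr)\nu'
\longrightarrow\frac16-\frac1{12}=\frac1{12}.
\]
Next,
\[
2\gamma-1=\frac{\Ex\min\{N,n\}}{\Ex T}\ge\frac p4\,\Ex\min\{N,n\}.
\]
Fix $k$. Starting from belief $p_{11}$, the first $k$ latent states are all bad
with probability $p_{10}(1-p)^{k-1}\to1/2$. Thus
$\liminf_{p\to0}\Ex\min\{N,n\}\ge k/2$ for every $k$, and so
$(2\gamma-1)/p\to\infty$. As $\gamma\kappa x\le p$, the limit in
\eqref{e:limit} is negative for all sufficiently small $p$.
\end{proof}

\end{document}
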